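\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\en}{\mathit{en}}
\newcommand{\proj}{\mathit{proj}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\st}{\mathit{st}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\FN}{\mathit{FN}}
\newcommand{\BC}{\mathit{BC}}
\newcommand{\Trj}{\mathit{Trj}_{\bs}}
\newcommand{\Paths}{\mathit{Path}_{\bs}}
\newcommand{\SA}{\mathit{SA}(\bs)}
\newcommand{\hSA}{\widehat{\mathit{SA}}(\bs)}
\newcommand{\hP}{\widehat{P}}

\begin{document}

\title{A Short Construction of the Trajectory Measure of a Distributed
  Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A distributed Markov chain (DMC) consists of finitely many
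  finite-state probabilistic agents, each of which knows from its local
  state which synchronization it must take part in next. Jha, Mukund,
  Saha and Thiagarajan showed that the global Markov chain of a DMC
  induces a probability measure on its maximal interleaved runs. Under
  this measure, the cylinder of a finite run has as its probability the
  product of the probabilities of the run's events.

  We give a short and complete proof. We draw the outcomes of all
  synchronizations in advance, as in the stack representation of
  Diaconis and Fulton. One induction shows that a run agrees with these
  outcomes exactly when it is a trace prefix of the run performed by
  the Markov chain. This equivalence yields both the correspondence
  between runs and paths and the product formula. The proof does not
  need the original assumption that there are no deadlocks.
\end{abstract}

\section{Introduction}

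We give here a simple proof of the main theorem on distributed Markov
chains (DMCs), due to Jha, Mukund, Saha and
Thiagarajan~\cite[Lemma~5]{jmst}. A DMC can be executed in two ways.
Firing one synchronization at a time produces \emph{trajectories}.
Firing all enabled synchronizations together, round after round,
produces the \emph{paths} of a Markov chain. The theorem transfers the
measure on paths to the trajectories that are maximal in the trace
prefix order, and it evaluates the resulting measure on cylinders.

The obstacle is that a trajectory need not respect the rounds. It may
advance one agent a long way and ignore another. The proof sketched
in~\cite{jmst} restores the rounds by means of the Foata normal form.
To complete that sketch, one has to verify four claims.
\begin{enumerate}
\item The normal form of a maximal trajectory is the sequence of rounds
  of a path.
\item Every path arises in this way.
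\item The paths that lie above a finite trajectory are exactly those
  obtained by completing each layer of its normal form to a full round.
\item The probabilities of all these completions add up to the product
  of the probabilities of the events in the trajectory.
\end{enumerate}

We take a different route. For each synchronization, and each state in
which it can fire, we write down an infinite list of independent
outcomes. We call the collection of these lists a \emph{table}. A run
\emph{fits} the table if it uses each list in order. Exactly one path
fits a given table, and our key lemma says that
\begin{quote}
  \emph{a trajectory fits the table if and only if it is a trace prefix
    of that path.}
\end{quote}
This one statement does the work of all four claims. Every trajectory
fits some table, and this gives the correspondence between maximal
trajectories and paths. Fitting a finite trajectory means prescribing
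one table entry for each of its events, and this gives the product
formula.

Thus we never align a trajectory with the rounds, and there is no sum
to evaluate. Normal forms are needed only to restate the result in the
notation of~\cite{jmst}. From probability theory we use just the usual
measure on the paths of a finite Markov chain and two textbook
facts~\cite{billingsley}: a countable family of finite distributions
has a product measure, and two probability measures that agree on a
generating family closed under finite intersections are equal.

\medskip\noindent\textbf{Related work}~~The theory of DMCs is developed
further in~\cite{vmcai,ty}. Our comparison is with the argument
of~\cite{jmst}; we have not had access to the full texts of these two
later accounts. The model, the statement, and the routine last step
from cylinders to all measurable sets come from~\cite{jmst}.

Measures on partially ordered runs have also been constructed for
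randomized Petri nets~\cite{volzer}, for confusion-free event
structures~\cite{vvw}, by projective limits and branching
cells~\cite{ab}, and by M\"obius transforms and a Markov chain on the
layers of the normal form~\cite{abbes-markov}. These theories cover
other classes of systems as well. To obtain the present theorem from
one of them, one needs its existence theorem, a translation of DMCs
into its setting, and an identification of the resulting measure with
that of the global chain. We use none of these results.

Drawing outcomes in advance is a well-known device. It appears as the
stacks of Diaconis and Fulton~\cite{df} and of Wilson~\cite{wilson}, as
routing sequences in free choice nets~\cite{ghm}, and in the analysis
of resampling by Moser and Tardos~\cite{mt}. Our key lemma is an
analogue of the least action principle for abelian
networks~\cite[Lemma~4.3]{bl}, whose proof goes back to~\cite{df}. It
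is also close to the fact that, in a concurrent system without choices,
firing everything that is enabled produces the greatest
run~\cite{abbes-det}. Our contribution is to show that these ideas
reduce the theorem on DMCs to one short lemma.

\section{The DMC model}
\label{section:model}

This section and the next two recall the definitions of~\cite{jmst}.
There are $n$ agents, and agent $i$ has a finite set $S_i$ of local
states. A \emph{global state} is an element of $\prod_i S_i$. Each
\emph{action} $a$ comes with the following data.
\begin{itemize}
\item A nonempty set $\loc(a)$ of participating agents. We put
  $\bS_a=\prod_{i\in\loc(a)}S_i$.
\item A set $\en_a\subseteq\bS_a$ of joint states in which $a$ can fire.
\item For each $\bv\in\en_a$, a probability distribution $\pi^a(\bv)$
  on $\bS_a$.
\end{itemize}

\begin{definition}
  \label{definition:dmc}
  These data form a \emph{DMC} if, for every agent $i$ and every
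  $x\in S_i$, there is exactly one action $a$ such that $i\in\loc(a)$
  and $\bv_i=x$ for some $\bv\in\en_a$.
\end{definition}

We refer to this condition as \emph{determinacy}. Throughout, we fix a
DMC and an arbitrary global state $\bs$, from which all runs start.

\subsubsection*{Events and cells}

An \emph{event}, or more specifically an \emph{$a$-event}, is a triple
$e=(\bv,a,\bv')$ with $\bv\in\en_a$ and $p_e:=\pi^a(\bv)(\bv')>0$. Its
agents are those of $\loc(a)$. It is \emph{enabled} when these agents
are in the joint state $\bv$. Firing it moves them to $\bv'$ and leaves
the other agents alone. Two events are \emph{independent} if they have
no agent in common. For a finite sequence $\xi=e_1\ldots e_m$ of events
we write $p(\xi)=p_{e_1}\cdots p_{e_m}$.

The events with a given $a$ and a given $\bv\in\en_a$ form a
\emph{cell}. The events of a cell are enabled together, and their
probabilities add up to $1$. By determinacy there are finitely many
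cells, and distinct cells enabled at the same global state have no
agent in common.

As a running example we borrow the game of~\cite{jmst}, in which two
agents toss fair coins, compare the results, and start again after a
tie. The tosses of the two agents form the cells $\{e_h,e_t\}$ and
$\{e'_h,e'_t\}$. Every other cell has just one event.

\section{The space of trajectories}
\label{section:trajectory}

A \emph{trajectory} is a finite or infinite sequence of events that can
be fired in succession from $\bs$. We omit the intermediate states,
since the events determine them.

For an event sequence $\xi$, let $\proj_i(\xi)$ be the subsequence of
events in which agent $i$ takes part. View each event $(\bv,a,\bv')$ of
$\proj_i(\xi)$ as a move from $\bv_i$ to $\bv'_i$. Then $\xi$ is a
trajectory exactly when, for every $i$, these moves form a walk
starting at $\bs_i$. In particular, the state of agent $i$ after a
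finite trajectory $\rho$ depends only on $\proj_i(\rho)$.

We write $\xi\sqsubseteq\xi'$ if $\proj_i(\xi)$ is a prefix of
$\proj_i(\xi')$ for every $i$, and $\xi\approx\xi'$ if these
projections are equal for every $i$. The classes of $\approx$ are the
Mazurkiewicz traces~\cite{tracebook}. A trajectory $\rho$ is
\emph{maximal} if $\rho\sqsubseteq\rho'$ implies $\rho\approx\rho'$ for
every trajectory $\rho'$.\footnote{In~\cite{jmst} it is left implicit
  that the competitor $\rho'$ is a trajectory. This reading is needed.
  If arbitrary event sequences could compete, a DMC with an agent that
  is blocked forever from the start would have no maximal trajectory.}
Let $\Trj$ be the set of maximal trajectories.

\subsubsection*{Measurable sets of trajectories}

The \emph{basic cylinder} of a finite trajectory $\rho$
is\footnote{Equivalently, as in~\cite{jmst}, $\BC(\rho)$ is the closure
  under $\approx$ of the set of maximal trajectories that begin with
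  $\rho$. Indeed, let $\rho\sqsubseteq\rho'$. For each event $e$,
  delete from $\rho'$ as many of the earliest occurrences of $e$ as
  $\rho$ contains. The remainder $\beta$ satisfies
  $\rho\beta\approx\rho'$, and $\rho\beta$ is a trajectory because it
  has the same projections as $\rho'$.}
\[
  \BC(\rho)=\{\rho'\in\Trj \mid \rho\sqsubseteq\rho'\}.
\]
These sets generate a $\sigma$-algebra $\hSA$ on $\Trj$. Unlike the
cylinders of a Markov chain, they can overlap without being nested. In
the coin game, this happens for $\BC(e_h)$ and $\BC(e'_h)$.

\section{The global Markov chain}
\label{section:markov}

A \emph{maximal step} at a global state is a set of pairwise
independent enabled events that is maximal under inclusion. Since
distinct enabled cells have no agent in common,
\begin{quote}
  \emph{a maximal step is a choice of one event from each enabled
    cell.}
\end{quote}
The Markov chain $\cM$ makes these choices independently. It thus
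selects the step $U$ with probability $\prod_{e\in U}p_e$, and it fires
all the events of $U$. We call this a \emph{round}. Different steps
lead to different global states, because different events of a cell
have different targets. At a \emph{deadlock}, where nothing is enabled,
the only maximal step is the empty one, and $\cM$ stays where it is.

\subsubsection*{The paths of $\cM$}

A \emph{path} is a finite or infinite sequence of global states that
starts at $\bs$ and follows transitions of $\cM$ of positive
probability. A path $\tau$ determines its sequence of steps
$\st(\tau)=U_1U_2\ldots$. Listing the events of $U_1$, then those of
$U_2$, and so on, each time in a fixed order, gives a trajectory
$\ev(\tau)$.

Let $\Paths$ be the set of infinite paths. For a finite path $\eta$,
the basic cylinder ${\uparrow}\eta$ is the set of its infinite
extensions. These cylinders generate the $\sigma$-algebra $\SA$, and
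the usual measure $P$ on $\SA$ satisfies
\[
  P({\uparrow}\eta)=p(\ev(\eta)).
\]
These values determine $P$, because any two basic cylinders of paths
are nested or disjoint.

\section{Tables of outcomes}
\label{section:tables}

For an event sequence $\xi$ and a cell $c$, let $\xi|c$ be the
subsequence of the events of $\xi$ that belong to $c$.

\begin{definition}
  A \emph{table} $\omega$ assigns to each cell $c$ an infinite sequence
  $\omega_c$ of events of $c$. An event sequence $\xi$ \emph{fits}
  $\omega$ if $\xi|c$ is a prefix of $\omega_c$ for every $c$. A path
  $\tau$ fits $\omega$ if $\ev(\tau)$ does.
\end{definition}

Let $\mu$ be the product measure on tables under which all entries are
independent and each entry of $\omega_c$ equals $e\in c$ with
probability $p_e$. We record three immediate facts.
\begin{description}
\item[(T1)] \emph{Every event sequence $\xi$ fits some table.} Extend
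  each finite $\xi|c$ arbitrarily.
\item[(T2)] \emph{A finite sequence $\xi$ fits a random table with
    probability $p(\xi)$.} Each position of $\xi$ prescribes a
  different entry.
\item[(T3)] \emph{If $\xi\sqsubseteq\xi'$ and $\xi'$ fits $\omega$,
    then $\xi$ fits $\omega$.} Indeed, $\xi|c=\proj_i(\xi)|c$ for any
  agent $i$ of $c$, and likewise for $\xi'$.
\end{description}

The first lemma says that $\cM$ may take its random choices from a
table.

\begin{lemma}
  \label{lemma:path}
  Exactly one infinite path $T(\omega)$ fits a given table $\omega$,
  and the finite paths that fit $\omega$ are its prefixes. The map $T$
  is measurable and onto $\Paths$, and $\mu(T^{-1}(C))=P(C)$ for all
  $C\in\SA$.
\end{lemma}

\begin{proof}
  A finite path that fits $\omega$ has exactly one extension by a round
  that still fits: each enabled cell $c$ must take the first unused
  entry of $\omega_c$. This proves the first sentence, and $T$ is onto
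  by (T1). For a finite path $\eta$, the set $T^{-1}({\uparrow}\eta)$
  consists of the tables that $\eta$ fits. By (T2) its measure is
  $p(\ev(\eta))=P({\uparrow}\eta)$, and these values determine $P$.
  \qed
\end{proof}

The second lemma is the heart of the proof.

\begin{lemma}
  \label{lemma:key}
  A trajectory $\rho$ fits a table $\omega$ if and only if
  $\rho\sqsubseteq\ev(T(\omega))$. If $\rho$ has finite length $m$,
  both conditions are equivalent to $\rho\sqsubseteq\gamma_m$, where
  $\gamma_m$ is the prefix of $\ev(T(\omega))$ formed by the first $m$
  rounds.
\end{lemma}

\begin{proof}
  If $\rho\sqsubseteq\gamma_m$ then $\rho\sqsubseteq\ev(T(\omega))$,
  and this in turn implies that $\rho$ fits $\omega$, by (T3). It
  remains to show that a trajectory of length $m$ that fits $\omega$
  lies below $\gamma_m$. The infinite case then follows by taking
  finite prefixes.

  We use induction on $m$, the case $m=0$ being trivial. Let $\rho e$
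  be a trajectory that fits $\omega$, with $|\rho|=m$ and
  $e=(\bv,a,\bv')$. By induction
  $\rho\sqsubseteq\gamma_m\sqsubseteq\gamma_{m+1}$, so we can write
  \[
    \proj_i(\gamma_{m+1})=\proj_i(\rho)\,\beta_i
    \qquad\text{for } i\in\loc(a).
  \]
  We must show that each of these sequences $\beta_i$ begins with $e$.

  As $e$ is enabled after $\rho$, the events $\proj_i(\rho)$ leave
  agent $i$ in state $\bv_i$. By determinacy, $\beta_i$ is therefore
  empty or begins with an $a$-event. The $\beta_i$ are not all empty.
  Otherwise the agents of $a$ would be in the joint state $\bv\in\en_a$
  after round $m$, and yet be idle in round $m+1$.

  Hence, if $\rho$ contains $r$ occurrences of $a$-events, then
  $\gamma_{m+1}$ contains an $(r+1)$st. Call it $f$. Every
  $i\in\loc(a)$ takes part in all $a$-events, so $f$ is the first
  $a$-event of every $\beta_i$, and thus every $\beta_i$ begins with
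  $f$. It follows that $f$ is fired from $\bv$, so it lies in the cell
  $c$ of $e$, and that the events of $c$ before it are $\rho|c$. Now
  $(\rho|c)f$ and $(\rho|c)e$ are both prefixes of $\omega_c$, so
  $f=e$. \qed
\end{proof}

\section{The probability measure on trajectories}
\label{section:measure}

To state the theorem in its original form, we recall the Foata normal
form~\cite{tracebook}. The \emph{level} of an occurrence in an event
sequence $\xi$ is one more than the largest level of an earlier
occurrence with which it shares an agent. It is $1$ if there is no such
occurrence. Then $\FN(\xi)=u_1u_2\ldots$, where $u_\ell$ is the set of
events that occur at level $\ell$. Trailing empty sets are ignored,
both here and in $\st(\tau)$. The following facts are standard.
\begin{description}
\item[(F1)] \emph{If $\xi\sqsubseteq\xi'$, each layer of $\FN(\xi)$ is
    contained in the corresponding layer of $\FN(\xi')$.} The $j$th
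  occurrence of an event in $\xi$ has the same predecessors in the
  projections of $\xi$ as in those of $\xi'$. By induction it has the
  same level.
\item[(F2)] \emph{$\FN(\xi)$ determines every $\proj_i(\xi)$}, because
  levels increase strictly along a projection.
\item[(F3)] \emph{$\FN(\ev(\tau))=\st(\tau)$.} The events of a round
  are independent. Each event of round $\ell+1$ shares an agent with
  one of round $\ell$, since it could otherwise have been added to
  round $\ell$. So levels are round numbers.
\end{description}
Together they give
\begin{equation}
  \label{equation:dictionary}
  \FN(\rho)=\st(\tau)\quad\Longleftrightarrow\quad\rho\approx\ev(\tau).
\end{equation}

We can now prove Lemma~5 of~\cite{jmst}, including the existence of the
map $\tp$ that it presupposes.

\begin{theorem}
  \label{theorem:main}
  Consider any DMC, with or without deadlocks, and any global state
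  $\bs$. For each $\rho\in\Trj$ there is a unique $\tp(\rho)\in\Paths$
  with $\FN(\rho)=\st(\tp(\rho))$. The map $\tp:\Trj\to\Paths$ is onto
  and has the following properties.
  \begin{enumerate}[(i)]
  \item If $\rho$ is a finite trajectory with
    $\FN(\rho)=u_1\ldots u_k$, then $\tp(\BC(\rho))$ is a finite union
    of basic cylinders of $\SA$, and
    \[
      P(\tp(\BC(\rho)))=p(\rho)=\prod_{\ell=1}^{k}\prod_{e\in u_\ell}p_e .
    \]
  \item $\tp(B)\in\SA$ for every $B\in\hSA$.
  \item $\hP(B)=P(\tp(B))$ defines a probability measure on $\hSA$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  We begin with two observations about infinite paths.
  \begin{enumerate}[(a)]
  \item \emph{Every trajectory lies below some $\ev(\tau)$.} This
    follows from (T1) and Lemma~\ref{lemma:key}.
  \item \emph{If $\ev(\tau)\sqsubseteq\ev(\tau')$ then $\tau=\tau'$.}
    Write $\tau'=T(\omega)$. By (T3) $\tau$ fits $\omega$, so
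    $\tau=T(\omega)$.
  \end{enumerate}
  By (a), a maximal trajectory is equivalent to some $\ev(\tau)$, and
  by (b) this $\tau$ is unique. So $\tp$ is well defined, in view
  of~\eqref{equation:dictionary}. Each $\ev(\tau)$ is itself maximal:
  if $\ev(\tau)\sqsubseteq\rho$ for a trajectory $\rho$, then
  $\rho\sqsubseteq\ev(\tau')$ for some $\tau'$ by (a), and $\tau'=\tau$
  by (b). So $\tp$ is onto.

  \smallskip\noindent(i) Let
  $C_\rho=\{\tau\in\Paths\mid\rho\sqsubseteq\ev(\tau)\}$. Then
  $\BC(\rho)=\tp^{-1}(C_\rho)$ by~\eqref{equation:dictionary}, and
  hence $\tp(\BC(\rho))=C_\rho$. As $T$ is onto, Lemma~\ref{lemma:key}
  shows that membership in $C_\rho$ depends only on the first $|\rho|$
  rounds. So $C_\rho$ is a finite union of basic cylinders. By
  Lemma~\ref{lemma:path}, Lemma~\ref{lemma:key} and (T2), in that
  order,
  \[
    P(C_\rho)=\mu\{\omega\mid\rho\sqsubseteq\ev(T(\omega))\}
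    =\mu\{\omega\mid\rho\text{ fits }\omega\}=p(\rho).
  \]
  Grouping the factors of $p(\rho)$ by level gives the double product.

  \smallskip\noindent(ii) The sets $\tp^{-1}(C)$ with $C\in\SA$ form a
  $\sigma$-algebra that contains every $\BC(\rho)$. So each $B\in\hSA$
  has this form, and then $\tp(B)=C$ because $\tp$ is onto.

  \smallskip\noindent(iii) We have just seen that $B=\tp^{-1}(\tp(B))$
  for $B\in\hSA$. Hence disjoint members of $\hSA$ have disjoint
  images. Taking images preserves unions, so $\hP$ is countably
  additive. Finally, $\hP(\Trj)=P(\Paths)=1$. \qed
\end{proof}

In the coin game, a table amounts to two infinite lists of tosses. The
cylinders $\BC(e_h)$ and $\BC(e'_h)$ correspond to the first list and
the second list, respectively, beginning with heads. They are therefore
independent, each has probability $1/2$, and their union has
probability $3/4$.

The proof of the theorem is complete. We add two consequences. The
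second is the layer-by-layer description from which the argument
in~\cite{jmst} starts.

\begin{corollary}
  In the setting of Theorem~\ref{theorem:main}, the following hold.
  \begin{enumerate}[(i)]
  \item $\hP$ is the only probability measure on $\hSA$ that gives each
    $\BC(\rho)$ the value $p(\rho)$.
  \item Let $\rho$ be a finite trajectory with
    $\FN(\rho)=u_1\ldots u_k$, and let $\tau\in\Paths$ have steps
    $U_1U_2\ldots$. Then $\tau\in\tp(\BC(\rho))$ if and only if
    $u_\ell\subseteq U_\ell$ for $1\le\ell\le k$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  (i) For a finite path $\eta$, Lemmas~\ref{lemma:path}
  and~\ref{lemma:key} give $C_{\ev(\eta)}={\uparrow}\eta$, so
  $\tp^{-1}({\uparrow}\eta)=\BC(\ev(\eta))$. Thus $\tp$ is measurable.
  If $Q$ is a measure as in the statement, then $Q\circ\tp^{-1}$ agrees
  with $P$ on basic cylinders, and hence on $\SA$. Since
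  $B=\tp^{-1}(\tp(B))$ for every $B\in\hSA$, we get $Q=\hP$.

  (ii) Let $D$ be the set of infinite paths that satisfy the
  inclusions. By (F1) and (F3), $C_\rho\subseteq D$. Given the earlier
  rounds, round $\ell$ contains $u_\ell$ with probability either
  $\prod_{e\in u_\ell}p_e$ or $0$. So $P(D)\le p(\rho)=P(C_\rho)$, and
  $D\setminus C_\rho$ has probability $0$. This difference is
  determined by the first $|\rho|$ rounds, so it is a union of basic
  cylinders. Every basic cylinder has positive probability, so the
  difference is empty. \qed
\end{proof}

\section{Conclusion}

We have obtained the trajectory measure of a DMC from a product measure
on tables. Once a table is fixed, the only freedom left is the order of
firing, and Lemma~\ref{lemma:key} shows that every order produces a
trace prefix of the same maximal run. The cylinders of trajectories,
whose overlaps make a direct construction awkward, thereby become
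ordinary cylinders of the product space.

The argument depends on determinacy, which keeps an agent waiting for
one particular synchronization. If an agent could choose between
different partners, a table would no longer determine a single maximal
trace, and we make no claim about such systems.

\end{document}
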